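\documentclass{article}
\usepackage[a4paper, margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref,cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ns}{n_{\mathrm s}}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\nS}[1]{\|#1\|_2}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

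\title{Matrix-Vector Complexity of Randomized Symplectic Basis Generation
with Non-Orthonormal Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symplectic model order reduction of Hamiltonian systems needs a symplectic basis that approximates a snapshot matrix $X\in\R^{2N\times\ns}$. The randomized complex SVD is known to be quasi-optimal among orthonormal symplectic bases, but non-orthonormal bases of the same size can be arbitrarily more accurate. We determine, up to logarithmic factors, how many products with $X$ and $X\T$ a randomized algorithm needs in the worst case to compete with them. Consider the best symplectic basis with $2k$ columns whose projector has norm at most $\kappa$. Suppose that its squared projection error is to be matched within a factor $\rho\ge1$, where $C\log^2\kappa\le\rho\le\kappa/C$ and $N,\ns\ge Ck$ for an absolute constant $C$. Then on the order of
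\[
\min\{N,\ \ns,\ k(\kappa/\rho)^{2/3}\}
\]
products are necessary and, up to a factor $\log^7\kappa\,\log N$, sufficient. The upper bound comes from a randomized range finder that reduces the problem to one of the same type in dimension $O(k\log^4\kappa)$. The arithmetic cost of this small non-convex problem is not counted. The lower bound holds for all adaptive algorithms. We also show that, already for $k=1$, no algorithm with $o(\min\{N,\ns\})$ products matches the weighted SVD-like basis within any factor that depends only on the dimensions.
\end{abstract}

\section{Introduction}
Discretized wave, elasticity and quantum models are often Hamiltonian systems of very high dimension. Model order reduction (MOR) replaces them by small surrogates, and the surrogate is again Hamiltonian if the reduced basis is symplectic \cite{Peng2016,Afkham2017}. The proper symplectic decomposition (PSD) asks for the symplectic basis of a given size with the smallest projection error on a set of snapshots \cite{Peng2016}. Among ortho-symplectic bases, that is, symplectic bases with orthonormal columns, the complex SVD (cSVD) solves this problem \cite{Buchfink2019}. Orthonormality is a real restriction, however. Non-orthonormal bases are therefore computed from the SVD-like decomposition \cite{Xu2003,Buchfink2019}, by optimization inside the span of a larger ortho-symplectic basis \cite{Peng2016}, or by Riemannian optimization \cite{Bendokat2021,Gao2022}.

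Randomized low-rank approximation \cite{Halko2011} lowers the cost of basis generation, since it accesses the snapshot matrix through only a few matrix-vector products. Herkert, Buchfink, Haasdonk, Rettberg and Fehr introduced randomized versions of the cSVD and of the SVD-like decomposition, called rcSVD and rSVD-like \cite{Herkert2023}. In \cite{Herkert2024} they proved that the rcSVD is quasi-optimal among ortho-symplectic bases, and they left the analysis of the non-orthonormal method open. A one-pass construction is studied in \cite{Herkert2026}. To our knowledge, no randomized method has been shown to compete with non-orthonormal bases of the same size. The size matters here: it determines the online cost, and a basis that may be several times larger makes the comparison easy.

For orthogonal projections much more is known. The worst-case error of the randomized SVD has been determined \cite{Epperly2026}. Block Krylov methods reach a factor $1+\varepsilon$ in the Frobenius norm with about $k\varepsilon^{-1/3}$ products \cite{Musco2015,Bakshi2022}, and lower bounds for this and related problems are proved in \cite{Simchowitz2018,Braverman2020,Sun2021,Bakshi2023}. These results do not settle the symplectic problem. A symplectic projector is oblique, so it may amplify what a sketch has missed by its norm $\kappa$. Moreover, its kernel is tied to its range, so trial and test space cannot be corrected separately.

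This paper determines how many products quasi-optimality costs once orthonormality is dropped. All factors below refer to the squared projection error for bases with $2k$ columns.
\begin{enumerate}
\item A Gaussian rcSVD sketch with $l\ge8k$ columns, enlarged by at most $4k$ dimensions, contains a basis within a factor $O(1+\kappa\sqrt{k/l})$ of any given symplectic basis of projector norm $\kappa$ (\Cref{thm:plain}).
\item An iterative range finder with $O(kt\log^5t\,\log N)$ products improves this factor to $O(\log^2t\,(1+\kappa t^{-3/2}))$, in a space of dimension $O(k\log^4t)$ (\Cref{thm:upper}).
\item Up to the logarithms, no randomized algorithm has a better trade-off, unless it uses enough products to read a constant fraction of the matrix (\Cref{thm:lower}, \Cref{cor:main}).
\item With the same exception, and already for $k=1$, no randomized algorithm is quasi-optimal with respect to the weighted SVD-like basis of \cite{Buchfink2019} (\Cref{thm:svdlike}). In this sense the guarantee of \cite{Herkert2024} has no counterpart for that basis.
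\end{enumerate}
In the first two results, the basis is extracted by solving a PSD problem whose dimension does not depend on $N$. This needs no further access to the snapshots, and we make no claim about its arithmetic cost.

\Cref{sec:setting} fixes the setting and recalls tools from randomized linear algebra. \Cref{sec:plain} treats the plain sketch and \Cref{sec:iter} the effect of iterations. \Cref{sec:lower} contains the lower bounds, and \Cref{sec:concl} lists open questions.

\section{Structure-Preserving MOR}\label{sec:setting}
We write $|x|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm and $\Pi_\cQ$ for the orthogonal projector onto a subspace $\cQ$. Singular values are ordered decreasingly, and $\tau_r(A):=(\sum_{j>r}\sigma_j(A)^2)^{1/2}$. A Gaussian matrix has independent real standard normal entries. The letters $C,c$ denote positive absolute constants that may change between occurrences.

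\subsection{Hamiltonian Systems and Symplectic Projections}
A Hamiltonian system on $\R^{2N}$ has the form
\[
\dot x=\J\nabla H(x),\qquad \J=\J_{2N}=\begin{pmatrix}0&I_N\\-I_N&0\end{pmatrix}.
\]
A matrix $V\in\R^{2N\times2k}$ is symplectic if $V\T\J V=\J_{2k}$. Projection with the symplectic inverse $V^+=\J_{2k}\T V\T\J$ gives a reduced system with Hamiltonian $H(V\,\cdot)$ \cite{Peng2016}.

The projector $VV^+$ depends only on $\cV=\range(V)$, so we work with subspaces. A subspace $\cV$ with basis matrix $B$ is \emph{symplectic} if $G=B\T\J B$ is invertible. It then has a symplectic basis $V$, and
\[
P_\cV:=BG^{-1}B\T\J=VV^+,\qquad P_\cV\T\J(I-P_\cV)=0 .
\]
For a snapshot matrix $X\in\R^{2N\times\ns}$ we define
\[
e(\cV):=\nF{X-P_\cV X}^2,\qquad \kappa(\cV):=\nS{P_\cV}.
\]
If $B$ is orthonormal, then $\kappa(\cV)=\nS{G^{-1}}$. If $\dim\cV=2k$, the Eckart--Young theorem gives
\begin{equation}\label{eq:EY}
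e(\cV)\ge\tau_{2k}(X)^2 .
\end{equation}
The subspaces with $\kappa(\cV)=1$ are the $\J$-invariant ones, which are exactly those with an ortho-symplectic basis. If $X$ spans a symplectic plane that is not $\J$-invariant, then for $k=1$ the optimal error is zero while the cSVD error is not.

\subsection{Basis generation from matrix-vector products}
An algorithm knows the dimensions of $X$ and may request \emph{products} $Xv$ or $X\T u$. It may choose each vector from earlier answers and random numbers. All other computations are free and exact. The rcSVD and rSVD-like methods with oversampling $p$ and $q$ power iterations can be implemented with $O((k+p)(q+1))$ products. All of $X$ can be read with $\min\{2N,\ns\}$ products.

\begin{definition}
For $\kappa,\rho\ge1$ let
\[
e_{k,\kappa}(X):=\min\{e(\cV):\ \cV\text{ symplectic},\ \dim\cV=2k,\ \kappa(\cV)\le\kappa\}.
\]
We denote by $m(k,\kappa,\rho)$ the least number of products with which an algorithm can return, for every $X\in\R^{2N\times\ns}$ and with probability at least $2/3$, a symplectic subspace $\hat\cV$ of dimension $2k$ with $e(\hat\cV)\le\rho\,e_{k,\kappa}(X)$.
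\end{definition}
The minimum exists by compactness, and $e_{k,1}(X)$ is the error of the cSVD.

Our algorithms follow the two-stage idea of Peng and Mohseni \cite{Peng2016}. The first stage finds a $\J$-invariant space $\cK$ with ortho-symplectic basis $U$. For symplectic $\cV\subset\cK$, the projector $P_\cV$ vanishes on $\cK^\perp$, hence
\begin{equation}\label{eq:core}
e(\cV)=\nF{(I-P_{U\T\cV})\,U\T X}^2+\nF{(I-\Pi_\cK)X}^2 .
\end{equation}
The second stage minimizes the first term. We call this PSD problem for $U\T X$ the \emph{core problem}. Setting it up takes $\dim\cK$ products. It thus suffices to prove that $\cK$ contains a good symplectic subspace.

\subsection{Randomized range finders}
We need two consequences of the analysis in \cite{Halko2011}.

\begin{lemma}[Gaussian sketch \cite{Halko2011}]\label{lem:sketch}
Let $A$ be a matrix, $k\ge0$, and let $\Omega$ be Gaussian with $l\ge\max\{8k,4\}$ columns. With probability at least $0.99$, every subspace $\cQ\supset\range(A\Omega)$ satisfies
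\[
\nF{(I-\Pi_\cQ)A}^2+l\,\nS{(I-\Pi_\cQ)A}^2\le C\tau_{2k}(A)^2 .
\]
\end{lemma}
\begin{proof}
It suffices to treat $\cQ=\range(A\Omega)$. If $l\ge\operatorname{rank}A$, the residual vanishes almost surely. Otherwise put $r=\lfloor l/2\rfloor$ and $p=l-r$. By \cite[Theorems 10.5 and 10.6]{Halko2011}, the expected Frobenius and spectral norms of the residual are at most
\[
\Big(1+\frac r{p-1}\Big)^{1/2}\tau_r(A)
\quad\text{and}\quad
\Big(1+\sqrt{\frac r{p-1}}\Big)\sigma_{r+1}(A)+\frac{\mathrm e\sqrt l}{p}\,\tau_r(A).
\]
Now use $\sigma_{r+1}(A)^2\le2\tau_{2k}(A)^2/r$ and Markov's inequality.
\end{proof}

\begin{lemma}[Power iterations]\label{lem:power}
Let $A$ have $n$ columns and rank at least $r$, and let $0<\delta<1/2$. Let $\Omega\in\R^{n\times r}$ be Gaussian, $q\ge C\log(n/\delta)$ and $\cQ=\range((AA\T)^qA\Omega)$. With probability at least $1-\delta$ we have $\dim\cQ=r$,
\[
\nS{(I-\Pi_\cQ)A}\le2\sigma_r(A),\qquad |A\T u|\ge\tfrac12\sigma_r(A)|u|\quad\text{for all }u\in\cQ .
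\]
\end{lemma}
\begin{proof}
In the basis of right singular vectors, split $\Omega$ into its top $r\times r$ block $\Omega_1$ and the rest $\Omega_2$. The number $\nF{\Omega_1^{-1}}^2$ is a sum of $r$ reciprocal $\chi^2_1$ variables. Hence $\Lambda:=1+\nS{\Omega_2\Omega_1^{-1}}^2\le(n/\delta)^C$ with probability at least $1-\delta$, and then $\Lambda^{1/(2q+1)}\le4$. The first inequality follows from the bound $\nS{(I-\Pi_\cQ)A}^{4q+2}\le\Lambda\sigma_{r+1}(A)^{4q+2}$ of \cite[Section 9]{Halko2011}.

For the second, write $u=(AA\T)^qAx\neq0$ with $x\in\range(\Omega)$. The moments $\mu_j=x\T(A\T A)^jx$ are log-convex in $j$, so
\[
\frac{|A\T u|^2}{|u|^2}=\frac{\mu_{2q+2}}{\mu_{2q+1}}\ge\Big(\frac{\mu_{2q+1}}{\mu_0}\Big)^{1/(2q+1)}\ge\sigma_r(A)^2\Lambda^{-1/(2q+1)} .\qedhere
\]
\end{proof}

\section{Quasi-optimality of the sketched space in the set of all symplectic bases}\label{sec:plain}
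Suppose that $X=Y+R$, where the columns of $Y$ lie in a symplectic subspace $\cV$ and $R$ is small. The error $e(\cV)$ can still be as large as $\kappa(\cV)^2\nF R^2$. We first show that a suitable tilt of $\cV$ removes much of this amplification. The tilt is found by maximizing a penalized determinant. This adapts the maximal-volume principle of rank-revealing factorizations \cite{Pan2000,Goreinov2001} to the symplectic form.

\begin{lemma}[Tilting]\label{lem:tilt}
Let $B\in\R^{2N\times2k}$ be an orthonormal basis of a symplectic subspace $\cV$, and let $T\in\R^{2k\times2k}$ be symmetric with $\nS T\le1/2$. There is a matrix $E$ with columns in $\cV+\J\cV$ such that $\hat B=B+ET$ is a basis of a symplectic subspace $\hat\cV$ and, with $\hat G=\hat B\T\J\hat B$,
\[
\nS E\le1,\qquad \nS{\hat B\hat G^{-1}T}\le1,\qquad \kappa(\hat\cV)\le100\,\kappa(\cV).
\]
\end{lemma}
\begin{proof}
After passing to an ortho-symplectic basis of $\cV+\J\cV$, we may assume that this space is $\R^{2N}$. The function
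\[
E\mapsto\det\big((B+ET)\T\J(B+ET)\big)\exp(-\nF E^2)
\]
is continuous, positive at $0$, and tends to zero at infinity. Let $E$ be a global maximizer. Then $\hat G$ is invertible. Put $\hat P=P_{\hat\cV}$, $H=\J\hat B\hat G^{-1}T$ and $\Sigma=T\hat G^{-1}T$.

If $E$ is replaced by $E+UW\T$, then $\hat G$ becomes $\hat G+LML\T$ with
\[
L=[\hat B\T\J U,\ TW],\qquad M=\begin{pmatrix}0&I\\-I&U\T\J U\end{pmatrix},\qquad\det M=1 .
\]
Its determinant is therefore multiplied by
\begin{equation}\label{eq:det}
\det(M^{-1}+L\T\hat G^{-1}L)=\det\begin{pmatrix}U\T\J(I-\hat P)U&-(I+U\T HW)\\(I+U\T HW)\T&W\T\Sigma W\end{pmatrix}.
\end{equation}
The matrices $\J(I-\hat P)$ and $\Sigma$ are skew-symmetric.

First, take $U=\alpha u$ and $W=w$ with unit vectors $u,w$. Maximality gives
\[
(1+\alpha\,u\T Hw)^2\le\exp(2\alpha\,u\T Ew+\alpha^2)\qquad\text{for all }\alpha\in\R .
\]
Differentiation at $\alpha=0$ shows $E=H$. For a leading singular pair of $E$ and $\alpha=-2\nS E$ we get $(1-2\nS E^2)^2\le1$. Thus $\nS E=\nS H\le1$, which proves the first two bounds.

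If $k=N$, the third bound is trivial. Otherwise $\nS{I-\hat P}=\nS{\hat P}$, as for every projector other than $0$ and $I$. Choose $U$ and $W$ with two orthonormal columns each, such that the two diagonal blocks in \eqref{eq:det} have norms $\nS{\hat P}$ and $\nS\Sigma$. Then $\nF E^2$ grows by at most $6$, so the Pfaffian of the $4\times4$ matrix in \eqref{eq:det} has modulus at most $\mathrm e^3$. This Pfaffian equals $\pm\nS{\hat P}\nS\Sigma\pm\det(I+U\T HW)$. Hence
\begin{equation}\label{eq:schur}
\nS{\hat P}\,\nS\Sigma\le\mathrm e^3+4<25 .
\end{equation}

Finally, put $D=\hat G^{-1}T$ and $K=\hat B\T\hat BD$. The singular values of $\hat B$ lie in $[1/2,3/2]$ and $\nS{\hat BD}\le1$. So $\nS D\le2$, $\nS K\le3/2$ and $\sigma_{2k}(\hat G)\le9/(4\nS{\hat P})$. We have $B=\hat B-\J\hat BDT$, $T=\hat GD=-D\T\hat G$ and $D\T\hat GD=-\Sigma$. These identities give
\begin{align*}
B\T\J B&=\hat G+KT-TK\T-T\Sigma T\\
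&=(I-KD\T)\hat G(I-KD\T)\T+K\Sigma K\T-T\Sigma T .
\end{align*}
Taking smallest singular values and using \eqref{eq:schur}, we obtain
\[
\frac1{\kappa(\cV)}\le16\,\sigma_{2k}(\hat G)+\frac52\nS\Sigma\le\frac{100}{\nS{\hat P}} .\qedhere
\]
\end{proof}

In the resulting estimate, $\kappa$ appears only to the first power, and it multiplies only the symplectic pairing between $Y$ and $R$.

\begin{proposition}[Deterministic error bound]\label{prop:stab}
Let $X=Y+R$ with $\range(Y)\subset\cV$, where $\cV$ is symplectic and $\kappa=\kappa(\cV)$. There is a symplectic subspace $\hat\cV\subset\cV+\J\cV$ of the same dimension with $\kappa(\hat\cV)\le100\kappa$ and
\[
e(\hat\cV)\le C\big(\nF R^2+\kappa\,\|Y\T\J R\|_*\big).
\]
\end{proposition}
\begin{proof}
For $R=0$ take $\hat\cV=\cV$. Otherwise let $\Theta$ denote the bracket on the right. With an orthonormal basis $B$ of $\cV$, write $Y=BZ$ and $\Xi=B\T\J R$. Then $Y\T\J R=Z\T\Xi$.

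For $\varepsilon>0$ let $A_1=ZZ\T+\varepsilon I$ and $A_2=\Xi\Xi\T+\varepsilon I$, and define a positive definite matrix $T_0$ by
\[
T_0^2=A_1^{-1/2}\big(A_1^{1/2}A_2A_1^{1/2}\big)^{1/2}A_1^{-1/2}.
\]
Both $\tr(T_0^2A_1)$ and $\tr(T_0^{-2}A_2)$ equal $\tr(A_1^{1/2}A_2A_1^{1/2})^{1/2}$, which tends to $\|Z\T\Xi\|_*$ as $\varepsilon\to0$. For small $\varepsilon$, both $\nF{T_0Z}^2$ and $\nF{T_0^{-1}\Xi}^2$ are thus at most $\Theta/\kappa$. Let $T$ arise from $T_0/\sqrt\kappa$ by lowering all eigenvalues above $1/2$ to $1/2$. Then
\[
\nF{TZ}^2\le\Theta/\kappa^2,\qquad\nF{T^{-1}\Xi}^2\le\Theta+4\nF\Xi^2\le5\Theta .
\]
Apply \Cref{lem:tilt} with this $T$, and put $\hat P=P_{\hat\cV}$. Since $X=\hat BZ+R-ETZ$,
\[
(I-\hat P)X=R-\hat B\hat G^{-1}T\,\big(T^{-1}\Xi+E\T\J R\big)-(I-\hat P)ETZ .
\]
The Frobenius norm of the right-hand side is at most $(2+\sqrt5+101)\sqrt\Theta$.
\end{proof}

We apply this to the space $\cB=\range[X\Omega,\J X\Omega]$. It is the real form of the range of the rcSVD sketch without power iterations, compare \cite[Section 5]{Herkert2024}.

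\begin{theorem}\label{thm:plain}
Let $\Omega$ be Gaussian with $l\ge8k$ columns, and let $\cK\supset\cB$ be any $\J$-invariant space of dimension $\min\{\dim\cB+4k,2N\}$. With probability at least $0.99$, the following holds for all symplectic subspaces $\cV$ of dimension $2k$ simultaneously. There is a symplectic $\hat\cV\subset\cK$ of dimension $2k$ with $\kappa(\hat\cV)\le100\,\kappa(\cV)$ and
\[
e(\hat\cV)\le C\Big(1+\kappa(\cV)\sqrt{k/l}\,\Big)\,e(\cV).
\]
\end{theorem}
\begin{proof}
Let $B$ be an orthonormal basis of $\cV$, and set
\begin{equation}\label{eq:notation}
\begin{gathered}
G=B\T\J B,\qquad Z=G^{-1}B\T\J X,\qquad R=X-BZ,\qquad\epsilon^2=\nF R^2=e(\cV),\\
B_\perp=(I-\Pi_\cB)B,\qquad X_\perp=(I-\Pi_\cB)X .
\end{gathered}
\end{equation}
Note that $B_\perp Z=X_\perp-(I-\Pi_\cB)R$. On the event of \Cref{lem:sketch}, inequality \eqref{eq:EY} therefore gives
\begin{equation}\label{eq:small}
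\nF{X_\perp}\le C\epsilon,\qquad\nS{X_\perp}\le C\epsilon/\sqrt l,\qquad\nF{B_\perp Z}\le C\epsilon .
\end{equation}
The $\J$-invariant space $\range[B_\perp,\J B_\perp]\subset\cB^\perp$ has dimension at most $4k$. So an isometry $\Phi$ that commutes with $\J$ maps it into $\cK\cap\cB^\perp$. The matrix $B'=\Pi_\cB B+\Phi B_\perp$ is orthonormal and satisfies $(B')\T\J B'=G$. It spans a symplectic subspace of $\cK$ with projector norm $\kappa(\cV)$.

Put $\Delta=B'-B$, $Y=B'Z$ and $R'=X-Y=R-\Delta Z$. Then $\nF{\Delta Z}\le2\nF{B_\perp Z}$, so $\nF{R'}\le C\epsilon$. Moreover $(B')\T\J R'=\Delta\T\J X=\Delta\T\J X_\perp$. Since $Y$ has rank at most $2k$,
\[
\|Y\T\J R'\|_*\le\sqrt{2k}\,\nF{\Delta Z}\nS{X_\perp}\le C\epsilon^2\sqrt{k/l}.
\]
\Cref{prop:stab} completes the proof.
\end{proof}

Thus $O(k)$ products give the factor $O(\kappa)$. For a constant factor, \Cref{thm:plain} asks for a sketch with about $k\kappa^2$ columns. The next section uses the products more efficiently.

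\section{Influence of Iterations on the Error Bound}\label{sec:iter}
The proof of \Cref{thm:plain} moves the unknown part $B_\perp$ of the competing basis to arbitrary new directions. This changes its pairing with the snapshots by about $\nS{X_\perp}$. We now compute directions in which both this pairing and the symplectic form can be reproduced much more accurately. The procedure is \Cref{alg:main}, where the integer $t$ controls the effort.

\begin{algorithm}[ht]
\caption{Iterative symplectic range finder}\label{alg:main}
\textbf{Input:} products with $X$ and $X\T$, basis size $2k\le2N$, integer $2\le t\le N$\\
\textbf{Output:} $\J$-invariant space $\cK$
\begin{algorithmic}[1]
\State $s=1+\lceil3\log_2t\rceil$, \ $r=70ks^2$
\State $\cB=\range[X\Omega,\J X\Omega]$ with $\Omega\in\R^{\ns\times8k}$ Gaussian, \ $\cH=\cB^\perp$
\State if $\dim\cH<r$, return $\cK=\R^{2N}$
\State $\cR=X\T\cB$, \ $\cL=\Pi_\cH\J\T X\cR$, \ $F=(I-\Pi_\cR)X\T\J$ \Comment{$F$ is not formed}
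\State set up the filters $S_1,\dots,S_s$ on $\cH$ \Comment{\Cref{lem:filter}}
\State for $1\le i,j\le s$, compute $\cQ_{ij}\subset\cH$ by \Cref{lem:power} for $A_{ij}=S_i\T\J S_j$, with $\delta=1/(100s^2)$
\State return the smallest $\J$-invariant space $\cK$ that contains $\cB$ and all of the spaces $S_iS_i\T\cL$, $S_i\cQ_{ij}$ and $S_jA_{ij}\T\cQ_{ij}$
\end{algorithmic}
\end{algorithm}

We record the properties of $F$. A product with $F$ or $F\T$ costs one product with $X\T$ or $X$. The spaces $\cB,\cR,\cL$ have dimension at most $16k$. Since $\J\cB=\cB$ and $\cR$ is the row space of $\Pi_\cB X$,
\begin{equation}\label{eq:F}
F|_\cB=0,\qquad F=(I-\Pi_\cR)X_\perp\T\J,\qquad X\T\J y=Fy\quad\text{for }y\in\cH\cap\cL^\perp .
\end{equation}
Given $\lambda>0$, we define scales $\eta_i=2^{1-i}\lambda$ and norms on $\cH$ by
\[
\|y\|_{(i)}^2=|y|^2+|Fy|^2/\eta_i,\qquad i=1,\dots,s .
\]
The smallest scale satisfies $\lambda/(2t^3)\le\eta_s\le\lambda/t^3$. If $F=0$, we set $\lambda=0$ and $\|y\|_{(i)}=|y|$.

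The filters combine Nystr\"om preconditioning \cite{Frangella2023} with polynomial approximation. The former gains a factor $t$ in scale and the latter a factor $t^2$. A similar balance underlies the exponent $1/3$ in \cite{Bakshi2022}.

\begin{lemma}[Filters]\label{lem:filter}
With $O(kt+\log N)$ products one can set up a number $\lambda$ and linear maps $S_i:\cH\to\cH$ such that, with probability at least $0.95$,
\[
\nS F^2\le\lambda\le C\big(\nS F^2+\nF F^2/k\big),\qquad\tfrac12|x|\le\|S_ix\|_{(i)}\le2|x|\quad\text{for all }x\in\cH\text{ and all }i .
\]
Each application of $S_i$ or $S_i\T$ costs $O(t\log t)$ products.
\end{lemma}
\begin{proof}
For a Gaussian vector $g$, the number $|Fg|^2$ lies between $c\nF F^2$ and $C\nF F^2$ with probability at least $0.98$. This follows from Markov's inequality and the bound $\Ex\exp(-\alpha|Fg|^2)\le(1+2\alpha\nF F^2)^{-1/2}$. If $Fg=0$, then $F=0$ almost surely and we take $S_i=I$. Otherwise \Cref{lem:power} with $r=1$ gives $\nS F$ up to a factor $2$ with probability at least $0.99$. We can therefore choose $\lambda$ between $\nS F^2+\nF F^2/k$ and $C$ times this value.

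Apply \Cref{lem:sketch} to $F$ with $4kt$ columns, taking the parameter $k$ of that lemma to be $0$. This yields a space $\cQ$ and the explicitly known matrix $F\T\Pi_\cQ F$, with
\[
0\preceq F\T F-F\T\Pi_\cQ F\preceq C(\lambda/t)\,I .
\]
On $\cH$ put $K_i=I+F\T\Pi_\cQ F/\eta_i$ and $M_i=K_i^{-1/2}(I+F\T F/\eta_i)K_i^{-1/2}$. The spectrum of $M_i$ lies in $[1,1+b]$ with $b=Ct^2$.

The function $x^{-1/2}$ is analytic and bounded by $\sqrt2$ inside the ellipse with foci $1$ and $1+b$ that passes through $1/2$. The Bernstein parameter of this ellipse is $\varrho\ge1+\sqrt{2/b}$. By \cite[Theorem 8.2]{Trefethen2013}, the Chebyshev approximation of degree $d$ has error at most $2\sqrt2\varrho^{-d}/(\varrho-1)$. Hence some polynomial $p$ of degree $O(t\log t)$ satisfies $1/2\le\sqrt x\,p(x)\le2$ on $[1,1+b]$. Set $S_i=K_i^{-1/2}p(M_i)$. Then $\|S_ix\|_{(i)}^2=x\T M_i\,p(M_i)^2x$, which gives the claim.
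\end{proof}

The next lemma replaces the isometry from \Cref{thm:plain}. It states that every low-dimensional subspace of $\cH$ has a copy in $\cK$ with exactly the same symplectic form, on which $F$ is not much larger.

\begin{lemma}[Symplectic transfer]\label{lem:transfer}
Assume that steps 5 and 6 of \Cref{alg:main} succeed. For every subspace $\cY\subset\cH$ with $\dim\cY\le2k$ there is a linear map $\Phi:\cY\to\cK\cap\cH$ such that, for all $y,y'\in\cY$,
\begin{enumerate}
\item[(a)] $(\Phi y)\T\J\,\Phi y'=y\T\J y'$,
\item[(b)] $\Phi y-y\perp\cL$,
\item[(c)] $|\Phi y|^2\le Cs|y|^2$ and $|F\Phi y|^2\le Cs\,(|Fy|^2+\eta_s|y|^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split $\cH$ into the spectral subspaces of $F\T F$ for the intervals $(\eta_{i+1},\eta_i]$, $i<s$, and $[0,\eta_s]$. Let $Y_i$ be an orthonormal basis of the orthogonal projection of $\cY$ onto the $i$-th of them. It has $n_i\le2k$ columns. Every $y\in\cY$ can be written as $y=\sum_iY_ix_i$ with $x_i=Y_i\T y$, and
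\begin{equation}\label{eq:bands}
\sum_i|x_i|^2=|y|^2,\qquad\sum_i\eta_i|x_i|^2\le2|Fy|^2+\eta_s|y|^2 .
\end{equation}
Since $\|Y_ix\|_{(i)}\le\sqrt2|x|$, we have $\nS{S_i^{-1}Y_i}\le3$.

First, we project each $Y_i$ into $\cK$. Put
\[
\cM_i=S_i\T\cL+\sum_j\cQ_{ij},\qquad Y_i^0=S_i\Pi_{\cM_i}S_i^{-1}Y_i .
\]
The columns of $Y_i^0$ lie in $\cK\cap\cH$, those of $Y_i^0-Y_i$ are orthogonal to $\cL$, and $\|Y_i^0x\|_{(i)}\le6|x|$. The projection changes the symplectic form by
\[
D_{ij}:=Y_i\T\J Y_j-(Y_i^0)\T\J Y_j^0=(S_i^{-1}Y_i)\T\big(A_{ij}-\Pi_{\cM_i}A_{ij}\Pi_{\cM_j}\big)S_j^{-1}Y_j .
\]
Here $D_{ji}=-D_{ij}\T$ and $A_{ji}=-A_{ij}\T$. Let $\theta_{ij}=\sigma_r(A_{ij})$, which is positive because $A_{ij}$ is invertible on $\cH$. The first bound of \Cref{lem:power}, applied to $A_{ij}$ and to $A_{ji}$, gives $\nS{D_{ij}}\le36\,\theta_{ij}$.

Next, we choose vectors with which this defect can be repaired. For a unit vector $v\in\cQ_{ij}$, consider the pair
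\[
u=S_iv,\qquad w=S_jA_{ij}\T v/|A_{ij}\T v|^2
\]
in $\cK\cap\cH$. It satisfies $u\T\J w=1$ and $\|u\|_{(i)}\le2$. The second bound of \Cref{lem:power} gives $\|w\|_{(j)}\le4/\theta_{ij}$. We run through all $(i,j)$ and select $n_i$ such pairs for each, one after another. Both vectors of a new pair are required to be orthogonal to $\cL$. They must also be orthogonal to $z$, $\J z$ and $F\T Fz$ whenever $z$ is a column of one of $Y_1^0,\dots,Y_s^0$ or belongs to an earlier pair. These are at most
\[
2\big(16k+3(2ks+4ks^2)\big)\le68ks^2<r=\dim\cQ_{ij}
\]
homogeneous linear conditions on $v$, so the selection is always possible. Collect the pairs for $(i,j)$ in matrices $U_{ij},W_{ij}$, and define
\begin{equation}\label{eq:Phi}
\Phi y=\sum_iY_i^0x_i+\sum_{i,j}U_{ij}x_i+\frac12\sum_{i,j}W_{ij}D_{ij}x_j .
\end{equation}
Property (b) holds by construction. A selected vector pairs symplectically only with its partner. Therefore
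\[
(\Phi y)\T\J\,\Phi y'=\sum_{i,j}x_i\T\Big((Y_i^0)\T\J Y_j^0+\tfrac12D_{ij}-\tfrac12D_{ji}\T\Big)x_j'=y\T\J y',
\]
which is (a).

For (c), let $[z]$ denote either $|z|$, with weights $\omega_i=1$, or $|Fz|$, with weights $\omega_i=\eta_i$. In both cases $[z]^2\le\omega_i\|z\|_{(i)}^2$, and vectors from different pairs are orthogonal in the associated semi-inner product. Put $a^2=s\sum_i\omega_i|x_i|^2$. By the Cauchy--Schwarz inequality, the first term of \eqref{eq:Phi} has size at most $6a$. By orthogonality, the second has size at most $2a$ and the third at most $72a$, since $\theta_{ij}$ cancels. Now \eqref{eq:bands} gives (c).
\end{proof}

The map $\Phi$ is used only in the analysis. In particular, the algorithm does not need to know $\kappa$.

\begin{theorem}\label{thm:upper}
Let $1\le k\le N$ and $2\le t\le N$. \Cref{alg:main} returns a $\J$-invariant space $\cK$ with $\dim\cK\le Ck\log^4t$. Including the set-up of the core problem, it uses at most $Ckt\log^5t\,\log N$ products. With probability at least $0.9$, the following holds for all symplectic subspaces $\cV$ of dimension $2k$ simultaneously. There is a symplectic $\hat\cV\subset\cK$ of dimension $2k$ with $\kappa(\hat\cV)\le C\kappa(\cV)\log t$ and
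\[
e(\hat\cV)\le C\log^2t\,\Big(1+\frac{\kappa(\cV)}{t^{3/2}}\Big)\,e(\cV).
\]
\end{theorem}
\begin{proof}
If the algorithm stops in step 3, then $2N\le Cks^2$ and we take $\hat\cV=\cV$. Otherwise $\dim\cK\le Cs^2r$. The cost is dominated by step 6, which applies $O(s^2r\log N)$ filters at $O(t\log t)$ products each. With probability at least $0.9$, the event of \Cref{lem:sketch} holds in step 2 and steps 5 and 6 succeed. We assume this from now on.

Fix $\cV$ and use the notation \eqref{eq:notation}. By \eqref{eq:small} with $l=8k$ and by \eqref{eq:F}, we have $\nF F\le C\epsilon$ and $k\lambda\le C\epsilon^2$. Hence
\begin{equation}\label{eq:eta}
k\eta_s\le C\epsilon^2/t^3 .
\end{equation}
From $X\T\J B=Z\T G$ and $F|_\cB=0$ we get $FB_\perp G^{-1}=(I-\Pi_\cR)Z\T$. Since $BZ=X-R$,
\begin{equation}\label{eq:pairing}
\nF{FB_\perp G^{-1}}=\nF{(X-R)(I-\Pi_\cR)}\le\nF F+\epsilon\le C\epsilon .
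\end{equation}
No factor $\kappa(\cV)$ appears here, although $\nS{G^{-1}}=\kappa(\cV)$.

Apply \Cref{lem:transfer} to $\cY=\range(B_\perp)$, and set $B'=\Pi_\cB B+\Phi B_\perp$ and $\Delta=B'-B$. By (a) and (c),
\[
(B')\T\J B'=G,\qquad\nS{B'}\le C\sqrt s,\qquad\nF{\Delta Z}\le C\sqrt s\,\epsilon .
\]
So $\cV'=\range(B')\subset\cK$ is symplectic of dimension $2k$, with $\kappa(\cV')\le Cs\,\kappa(\cV)$. Property (c) also gives $|F\Delta x|^2\le Cs(|FB_\perp x|^2+\eta_s|B_\perp x|^2)$ for all $x$. Thus $F\Delta x$ is a linear function of the vector $(FB_\perp x,\sqrt{\eta_s}B_\perp x)$, with norm at most $C\sqrt s$. Together with (b) and \eqref{eq:F}, this yields
\[
X\T\J\Delta=F\Delta=L_1FB_\perp+\sqrt{\eta_s}\,L_2B_\perp,\qquad\nS{L_1},\nS{L_2}\le C\sqrt s .
\]
Put $Z_1=(L_1FB_\perp G^{-1})\T$. Then $\nF{Z_1}\le C\sqrt s\,\epsilon$ by \eqref{eq:pairing}, and
\[
(B')\T\J X=GZ-(X\T\J\Delta)\T=G(Z+Z_1)-\sqrt{\eta_s}\,(L_2B_\perp)\T .
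\]

We now split $X=Y+R'$ with $Y=B'(Z+Z_1)$. The remainder $R'=R-\Delta Z-B'Z_1$ satisfies $\nF{R'}\le Cs\epsilon$, and
\[
Y\T\J R'=-\sqrt{\eta_s}\,\big(L_2B_\perp(Z+Z_1)\big)\T .
\]
This matrix has rank at most $2k$. By \eqref{eq:small} and \eqref{eq:eta},
\[
\|Y\T\J R'\|_*\le C\sqrt{k\eta_s}\;s\,\epsilon\le Cs\,\epsilon^2t^{-3/2}.
\]
\Cref{prop:stab}, applied to $\cV'$, gives $\hat\cV\subset\cV'+\J\cV'\subset\cK$ with $\kappa(\hat\cV)\le Cs\,\kappa(\cV)$ and $e(\hat\cV)\le Cs^2(1+\kappa(\cV)t^{-3/2})\epsilon^2$.
\end{proof}

With about $kt$ products, \Cref{thm:plain} damps the influence of $\kappa$ by $t^{-1/2}$, whereas \Cref{thm:upper} damps it by $t^{-3/2}$. We show next that the exponent $3/2$ cannot be improved.

\section{Lower Bounds for Randomized Symplectic Basis Generation}\label{sec:lower}
\subsection{Optimality of the trade-off}
We hide $k$ linear systems with a common Gaussian matrix in the snapshots. The first step is to show that solving most of them accurately takes a constant fraction of all possible products. The idea of confusing Gaussian matrices of different shapes comes from the rank-testing bound of \cite{Sun2021}, and related conditioning arguments appear in \cite{Simchowitz2018,Braverman2020}. To obtain the dependence on $k$, we compare a relative entropy of order $k^2$ with an event of probability $\exp(-10k^2)$.

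\begin{lemma}\label{lem:query}
Let $c_1=1/(2\cdot123^2)$ and $1\le k\le c_1n$. Let $\Gamma\in\R^{n\times(n+3k)}$ be Gaussian. Suppose that an algorithm uses at most $c_1n$ products with $\Gamma$ and $\Gamma\T$ and returns $Z\in\R^{(n+3k)\times k}$, with top $k\times k$ block $Z_0$. Then the event
\begin{equation}\label{eq:event}
\nF{Z_0-I}\le\sqrt k/10\qquad\text{and}\qquad\tau_{\lfloor k/2\rfloor}(\Gamma Z)\le k/4
\end{equation}
has probability at most $1/5$.
\end{lemma}
\begin{proof}
By conditioning, we may take the algorithm to be deterministic. We let it compute $\Gamma Z$ at the end. It then uses at most $2c_1n$ products, and \eqref{eq:event} is determined by the sequence of answers.

At any moment, let $\cV$ and $\cU$ be the spans of the vectors already multiplied by $\Gamma$ and by $\Gamma\T$, and let $\cW=\cU+\Gamma\cV\subset\R^n$. We may assume that each new vector is a unit vector orthogonal to $\cV$ or $\cU$, respectively. By induction over the products, $\Pi_{\cU^\perp}\Gamma\Pi_{\cV^\perp}$ is a Gaussian block given the past, and the rest of $\Gamma$ is known. So an answer $\Gamma\T u$ is a known vector in $\cV$ plus a standard Gaussian vector in $\cV^\perp$. An answer $\Gamma v$ is a known vector in $\cU$ plus independent standard Gaussian vectors in $\cW\cap\cU^\perp$ and in $\cW^\perp$.

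We now simulate the answers from a taller Gaussian matrix $\tilde\Gamma\in\R^{(n+123k)\times(n+3k)}$. To do so, we maintain a linear isometry $\phi:\cW\to\R^{n+123k}$. For a request $\Gamma\T u$, we extend $\phi$ isometrically to $u$ and answer $\tilde\Gamma\T\phi(u)$. For a request $\Gamma v$, we write $\tilde\Gamma v=\phi(w)+g$ with $g\perp\phi(\cW)$. We draw a uniform unit vector $z\in\cW^\perp$, answer $w+|g|z$, and set $\phi(z)=g/|g|$.

Because $\phi$ preserves inner products, the simulated answers have the conditional laws described above, with one exception. The squared length of the component in $\cW^\perp$ has law $\chi^2_{\nu+123k}$ instead of $\chi^2_\nu$, where $\nu=n-\dim\cW\ge n/2$. Let $\ell$ be the logarithm of the gamma function. Since $\ell''(x)\le2/x$ for $x\ge1$,
\[
\mathrm{KL}(\chi^2_\nu\,\|\,\chi^2_{\nu+d})=\ell\big(\tfrac{\nu+d}2\big)-\ell\big(\tfrac\nu2\big)-\tfrac d2\,\ell'\big(\tfrac\nu2\big)\le\frac{d^2}{2\nu}.
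\]
By the chain rule, the relative entropy of the true sequence of answers with respect to the simulated one is at most $2c_1n\,(123k)^2/n=k^2$.

Next, we bound the probability of \eqref{eq:event} in the simulation. There, the matrix that the algorithm obtains for $\Gamma Z$ has the singular values of $\tilde\Gamma Z$. Project the first $k$ columns of $\tilde\Gamma$ onto the orthogonal complement of its other $n+2k$ columns. In orthonormal coordinates this gives a Gaussian matrix $H\in\R^{121k\times k}$, and $\sigma_i(\tilde\Gamma Z)\ge\sigma_i(HZ_0)$ for all $i$.

Under \eqref{eq:event}, the number $i_0$ of singular values of $Z_0$ below $1/2$ is at most $k/25$, and $\sigma_i(HZ_0)\ge\sigma_{i+i_0}(H)/2$. With $j=\lceil k/4\rceil\le k-\lfloor k/2\rfloor-i_0$, it follows that
\[
\tau_{k-j}(H)\le k/2\le\sqrt{jk}.
\]
The function $\tau_{k-j}$ is $1$-Lipschitz in the Frobenius norm. Gordon's bound $\Ex\,\sigma_k(H)\ge\sqrt{121k}-\sqrt k$ shows that its mean is at least $10\sqrt{jk}$, see \cite{Davidson2001}. By Gaussian concentration, \eqref{eq:event} has simulated probability at most $\exp(-81jk/2)\le\exp(-10k^2)$.

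Finally, every event $\mathcal E$ satisfies $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. So the true probability is at most $(k^2+\log2)/(10k^2)<1/5$.
\end{proof}

We now describe the hard snapshots. Let $N\ge n+4k$. Let $Q_1,Q_2,Q_3$ consist of $k$, $k$ and $n+2k$ distinct position unit vectors of $\R^{2N}$. The conjugate momentum unit vectors are $M_i=\J\T Q_i$. Split $\Gamma=[\Gamma_1,\Gamma_2]$ after $k$ columns. For $\beta,\gamma\in(0,1]$ put
\[
U_1=Q_1,\qquad U_2=\gamma M_1+M_2,\qquad E=\beta M_1\Gamma_1\T+M_3\Gamma_2\T,\qquad W=-\beta\,\Gamma_2^\dagger\Gamma_1 .
\]
A product with $E$ or $E\T$ costs one product with $\Gamma\T$ or $\Gamma$. For any $S\in\R^{2N\times k}$ we have
\begin{equation}\label{eq:readout}
(S\T\J E)\T=\beta\,\Gamma Z\qquad\text{with}\qquad Z=\begin{pmatrix}Q_1\T S\\ \beta^{-1}Q_3\T S\end{pmatrix}.
\end{equation}
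By \cite[Propositions 10.1 and 10.2]{Halko2011},
\[
\Ex\nS{\Gamma_2^\dagger\Gamma_1}\le\sqrt k\,\Ex\nS{\Gamma_2^\dagger}+\Ex\nF{\Gamma_2^\dagger}\le\frac{\mathrm e\sqrt{k(n+2k)}}{2k}+\sqrt{\frac n{2k-1}} .
\]
For $n\ge k$, there is therefore an absolute constant $C_0\ge1$ such that, with probability at least $0.9$,
\begin{equation}\label{eq:good}
\nS W\le C_0\beta\sqrt{n/k},\qquad\nF E\le C_0n .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\kappa,\rho\ge1$, and suppose that $m_*:=\min\{N,\ns,k(\kappa/\rho)^{2/3}\}\ge Ck$. Consider an algorithm that returns, for every $X\in\R^{2N\times\ns}$ and with probability at least $2/3$, a symplectic subspace $\hat\cV$ with
\[
\dim\hat\cV\le5k/2\qquad\text{and}\qquad e(\hat\cV)\le\rho\,e_{k,\kappa}(X).
\]
Then it uses at least $cm_*$ products in the worst case. No bound on $\kappa(\hat\cV)$ is assumed.
\end{theorem}
\begin{proof}
Let $n=\lfloor c_2m_*\rfloor$ with $c_2=(960C_0^2)^{-2/3}$. For large $C$ we have $k\le c_1n$, $n+4k\le\min\{N,\ns\}$ and $\kappa\ge2$. Put
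\[
a=\frac1{20C_0\sqrt\rho},\qquad\beta=a\sqrt{\frac kn},\qquad\gamma=\frac2\kappa,\qquad\sigma=\frac n{a\sqrt k},\qquad\epsilon_0=2C_0n\sqrt\rho .
\]
We take $X=[\sigma U_1,\ hU_2,\ E]$, padded with zero columns. The large number $h$ is fixed below. Assume that \eqref{eq:good} holds, so that $\nS W\le aC_0\le1$.

First, we exhibit a good subspace. The columns of $B=[Q_1+Q_3W,\ U_2]$ satisfy
\[
B\T\J B=\gamma\J_{2k},\qquad B\T\J E=0,\qquad B\T\J Q_3=0,\qquad\nS B^2\le2 .
\]
So $\cV=\range(B)$ is symplectic with $\kappa(\cV)\le2/\gamma=\kappa$. Apart from zero columns, its residual is $[-\sigma Q_3W,\ 0,\ E]$. Hence $e_{k,\kappa}(X)\le2C_0^2n^2$, and a successful output has $e(\hat\cV)\le\epsilon_0^2$.

Next, we extract approximate solutions of the linear systems from such an output. Put $P=P_{\hat\cV}$ and $V_i=PU_i$. Then
\[
\nF{V_1-U_1}\le\epsilon_0/\sigma=\sqrt k/10,\qquad\nF{V_2-U_2}\le\epsilon_0/h,\qquad\nF{PE}\le2\epsilon_0 .
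\]
We write $o(1)$ for matrices that tend to zero as $h\to\infty$, uniformly over all $\Gamma$ with \eqref{eq:good} and all successful outputs. The identities $P\T\J P=P\T\J=\J P$ give
\[
V_1\T\J V_2=\gamma I+o(1),\qquad V_2\T\J V_2=o(1),\qquad V_2\T\J PE=o(1).
\]
For large $h$, the space $\cV_0=\{x\in\hat\cV:V_2\T\J x=0\}$ therefore has dimension $\dim\hat\cV-k$. The map $x\mapsto x-V_1(V_2\T\J V_1)^{-1}V_2\T\J x$ sends $\hat\cV$ into $\cV_0$. It takes $V_2$ to a matrix $\tilde U=U_2+o(1)$ and $PE$ to a matrix $\tilde E=PE+o(1)$.

Decompose $\tilde E=\tilde UA+E'$, where the columns of $E'$ lie in the orthogonal complement of $\range(\tilde U)$ in $\cV_0$. This complement has dimension $\dim\hat\cV-2k\le k/2$. Since $\sigma_k(U_2)\ge1$, we have $\nF A\le2\epsilon_0+o(1)$. Thus
\[
V_1\T\J E=V_1\T\J PE=\gamma A+V_1\T\J E'+o(1).
\]
Fix $h$ so large that this implies $\tau_{\lfloor k/2\rfloor}(V_1\T\J E)\le3\gamma\epsilon_0$.

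Let $Z$ be given by \eqref{eq:readout} with $S=V_1$. It can be computed from $\hat\cV$ without further products. It satisfies $\nF{Z_0-I}\le\sqrt k/10$ and, by the choice of $n$,
\[
\tau_{\lfloor k/2\rfloor}(\Gamma Z)\le\frac{3\gamma\epsilon_0}\beta=\frac{240\,C_0^2\,\rho\,n^{3/2}}{\kappa\sqrt k}\le\frac k4 .
\]
So \eqref{eq:event} holds with probability at least $0.9\cdot2/3>1/5$. By \Cref{lem:query}, the algorithm uses more than $c_1n$ products.
\end{proof}

In these snapshots, the heavily weighted directions $U_1$ and $U_2$ are known in advance. All products are spent on keeping the oblique projection from amplifying the remainder $E$. Combining the two bounds gives our main result.

\begin{corollary}\label{cor:main}
There are absolute constants $C,c>0$ such that, for $N,\ns\ge Ck$ and $\rho\ge1$ with $C\log^2\kappa\le\rho\le\kappa/C$,
\[
c\,m_*\le m(k,\kappa,\rho)\le C\,m_*\log^7\kappa\,\log N,\qquad m_*=\min\{N,\ns,k(\kappa/\rho)^{2/3}\}.
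\]
\end{corollary}
\begin{proof}
The lower bound is \Cref{thm:lower}. Let $C_1\ge1$ be the constant of \Cref{thm:upper}, and put $t=\lceil(2C_1\kappa\log^2\kappa/\rho)^{2/3}\rceil$. For large $C$ we have $2\le t\le\kappa$ and $C_1\log^2t\,(1+\kappa t^{-3/2})\le\rho$.

If $kt\ge\min\{N,\ns\}$, read all of $X$ and return an optimal subspace. Otherwise run \Cref{alg:main} and minimize \eqref{eq:core} over the compact set of $2k$-dimensional symplectic subspaces of $\cK$ with projector norm at most $C_1\kappa\log t$. In both cases the number of products is as stated.
\end{proof}

Two consequences are worth noting. With a budget of $O(k)$ products, as for the rcSVD, and for $N,\ns$ sufficiently large compared with $k$, the best possible factor is $\Theta(\kappa)$. Here \Cref{thm:plain,thm:lower} match without logarithms. If no bound on $\kappa$ is imposed and $N,\ns\ge Ck$, then every finite factor $\rho$ requires $c\min\{N,\ns\}$ products.

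\subsection{Consequences for the SVD-like decomposition}
One might hope for a cheaper method if the competitor is only the basis from the SVD-like decomposition. We recall its construction from \cite[Section 3.2]{Buchfink2019}. The decomposition $X=SDO$ of \cite{Xu2003} has a symplectic factor $S$ and an orthogonal factor $O$. The rows of $O$ split $\R^{\ns}$ orthogonally into invariant planes of $X\T\J X$, one for each pair of nonzero eigenvalues, and lines in its kernel. Each piece $\cW$ on which $X$ does not vanish corresponds to a pair of columns of $S$ and has the weight $\nF{X\Pi_\cW}$. The \emph{weighted SVD-like basis} consists of the $k$ pairs of largest weight. Its error $e_{\mathrm{SVD}}(X)$ is the sum of the squares of the other weights \cite[Proposition 11]{Buchfink2019}. The decomposition need not be unique, and what follows holds for every choice.

\begin{theorem}\label{thm:svdlike}
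Let $k=1$ and $N,\ns\ge C$, and let $\rho\ge1$ be arbitrary, possibly depending on $N$ and $\ns$. Consider an algorithm that returns, for every $X$ and with probability at least $2/3$, a symplectic plane $\hat\cV$ with $e(\hat\cV)\le\rho\,e_{\mathrm{SVD}}(X)$. Then it uses at least $c\min\{N,\ns\}$ products in the worst case.
\end{theorem}
\begin{proof}
Let $n=\lfloor\min\{N,\ns\}/3\rfloor$, and put
\[
\epsilon_0=3C_0n\sqrt\rho,\qquad\sigma=10\epsilon_0,\qquad\beta=\sigma^{-2},\qquad h=32\epsilon_0^2/\beta .
\]
The number $\gamma\le\epsilon_0/h$ is fixed below. We take $X=[X_q,X_p]$ with $X_q=[\sigma U_1,Q_3]$ and $X_p=[hU_2,E]$, padded with zero columns.

First, we bound $e_{\mathrm{SVD}}(X)$. The only nonzero blocks of $X\T\J X$ are $K\T$ and $-K$, where
\[
K=(X_q\T\J X_p)\T=\begin{pmatrix}\gamma\sigma h\,\mathbf e_1\T\\K_0\end{pmatrix},\qquad K_0=[\sigma\beta\Gamma_1,\ \Gamma_2],
\]
and $\mathbf e_1$ is the first unit vector. Almost surely $K_0$ has full row rank, and its kernel contains $(1;\sigma W)$. In particular, $\mathbf e_1$ is not in the row space of $K_0$. For small $\gamma$, the smallest singular value of $K$ is therefore positive and simple, and it tends to zero as $\gamma\to0$. Its left and right singular vectors $u,v$ determine one of the planes of the decomposition. Hence
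\[
e_{\mathrm{SVD}}(X)\le\nF{X_q(I-vv\T)}^2+\nF{X_p(I-uu\T)}^2 .
\]
As $\gamma\to0$, we have $u\to\mathbf e_1$ up to sign. The vector $v$ lies in the row space of $K$, which does not depend on $\gamma$, and $K_0v\to0$. So, up to sign, $v$ tends to the normalized orthogonal projection of $\mathbf e_1$ onto $\ker K_0$. The distance of $\mathbf e_1$ from this kernel is at most $\sigma|W|$. Under \eqref{eq:good}, the limit of the upper bound is thus at most
\[
\sigma^4|W|^2+(n+2)+\nF E^2\le4C_0^2n^2 .
\]
Fix $\gamma$ so small that, with probability at least $0.8$, both \eqref{eq:good} and $e_{\mathrm{SVD}}(X)\le9C_0^2n^2$ hold. On this event a successful output has $e(\hat\cV)\le\epsilon_0^2$.

As before, put $P=P_{\hat\cV}$ and $V_i=PU_i$. Then $|V_1-U_1|\le1/10$, $|V_2-U_2|\le\epsilon_0/h\le1/10$ and $\nF{PE}\le2\epsilon_0$. Since $U_1$ and $U_2$ are orthogonal and have length at least $1$, the matrix $[V_1,V_2]$ is a basis of $\hat\cV$ with singular values at least $1/2$. So $PE=V_1b_1\T+V_2b_2\T$ with $|b_2|\le4\epsilon_0$. Using $V_1\T\J V_1=0$ and $V_1\T\J V_2=U_1\T\J V_2$, we find
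\[
|V_1\T\J E|=|U_1\T\J V_2|\,|b_2|\le4\epsilon_0\,(\gamma+\epsilon_0/h)\le\beta/4 .
\]
The vector $Z$ from \eqref{eq:readout} with $S=V_1$ therefore satisfies \eqref{eq:event} with probability at least $0.8\cdot2/3>1/5$. \Cref{lem:query} gives the claim.
\end{proof}

\Cref{thm:svdlike} applies to the rSVD-like algorithm and to every modification of it that uses few products. An error bound relative to the weighted SVD-like basis must therefore involve some property of the data. The projector norm is one such property, since \Cref{thm:plain,thm:upper} apply with the SVD-like subspace as competitor.

\section{Conclusion and Outlook}\label{sec:concl}
We have determined, up to logarithmic factors and in the range of \Cref{cor:main}, how many matrix-vector products are needed to compete with all symplectic bases of a given size and projector norm. Orthonormal bases can be matched at a cost that does not depend on the data. Beyond them, the cost for a factor $\rho$ grows like $k(\kappa/\rho)^{2/3}$ until it reaches that of reading the whole snapshot matrix. The upper bounds also justify running a PSD optimizer on a compressed snapshot matrix, provided that it solves the core problem globally.

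Several questions remain open. We do not know whether the factor $\log^2t$ in \Cref{thm:upper} can be replaced by a constant. Our bounds concern the worst case in exact arithmetic, and we have not optimized the constants or tested \Cref{alg:main} numerically. It would be useful to know how well the local optimizers of \cite{Bendokat2021,Gao2022} solve the core problem for snapshots from applications. Finally, as in \cite{Herkert2024}, we have analyzed the projection error and not the error of the reduced dynamics.

\begin{thebibliography}{99}
\bibitem{Bakshi2022} A.~Bakshi, K.~L.~Clarkson, D.~P.~Woodruff, Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products, Proc.\ STOC, 2022.
\bibitem{Bakshi2023} A.~Bakshi, S.~Narayanan, Krylov methods are (nearly) optimal for low-rank approximation, Proc.\ FOCS, 2023.
\bibitem{Bendokat2021} T.~Bendokat, R.~Zimmermann, The real symplectic Stiefel and Grassmann manifolds: metrics, geodesics and applications, arXiv:2108.12447, 2021.
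\bibitem{Braverman2020} M.~Braverman, E.~Hazan, M.~Simchowitz, B.~Woodworth, The gradient complexity of linear regression, Proc.\ COLT, 2020.
\bibitem{Buchfink2019} P.~Buchfink, A.~Bhatt, B.~Haasdonk, Symplectic model order reduction with non-orthonormal bases, Math.\ Comput.\ Appl.\ 24(2), 2019, arXiv:1902.10523.
\bibitem{Davidson2001} K.~R.~Davidson, S.~J.~Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001.
\bibitem{Epperly2026} E.~N.~Epperly, R.~J.~Webber, Sharp analysis of sketched least squares and randomized low-rank approximation, arXiv:2605.19096, 2026.
\bibitem{Frangella2023} Z.~Frangella, J.~A.~Tropp, M.~Udell, Randomized Nystr\"om preconditioning, SIAM J.\ Matrix Anal.\ Appl.\ 44(2), 2023.
\bibitem{Gao2022} B.~Gao, N.~T.~Son, T.~Stykel, Optimization on the symplectic Stiefel manifold: SR decomposition-based retraction and applications, arXiv:2211.09481, 2022.
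\bibitem{Goreinov2001} S.~A.~Goreinov, E.~E.~Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, Contemp.\ Math.\ 280, 2001.
\bibitem{Halko2011} N.~Halko, P.-G.~Martinsson, J.~A.~Tropp, Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions, SIAM Rev.\ 53(2), 217--288, 2011.
\bibitem{Herkert2023} R.~Herkert, P.~Buchfink, B.~Haasdonk, J.~Rettberg, J.~Fehr, Randomized symplectic model order reduction for Hamiltonian systems, arXiv:2303.04036, 2023.
\bibitem{Herkert2024} R.~Herkert, P.~Buchfink, B.~Haasdonk, J.~Rettberg, J.~Fehr, Error analysis of randomized symplectic model order reduction for Hamiltonian systems, arXiv:2405.10465, 2024.
\bibitem{Herkert2026} R.~Herkert, B.~Haasdonk, J.~Fehr, Randomized symplectic model reduction: one-pass basis construction and sketched Hamiltonian assembly, arXiv:2610.39893, 2026.
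\bibitem{Afkham2017} B.~Maboudi Afkham, J.~S.~Hesthaven, Structure preserving model reduction of parametric Hamiltonian systems, SIAM J.\ Sci.\ Comput.\ 39(6), A2616--A2644, 2017.
\bibitem{Musco2015} C.~Musco, C.~Musco, Randomized block Krylov methods for stronger and faster approximate singular value decomposition, Proc.\ NeurIPS, 2015.
\bibitem{Pan2000} C.-T.~Pan, On the existence and computation of rank-revealing LU factorizations, Linear Algebra Appl.\ 316, 2000.
\bibitem{Peng2016} L.~Peng, K.~Mohseni, Symplectic model reduction of Hamiltonian systems, SIAM J.\ Sci.\ Comput.\ 38(1), A1--A27, 2016.
\bibitem{Simchowitz2018} M.~Simchowitz, A.~El Alaoui, B.~Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, Proc.\ STOC, 2018.
\bibitem{Sun2021} X.~Sun, D.~P.~Woodruff, G.~Yang, J.~Zhang, Querying a matrix through matrix-vector products, ACM Trans.\ Algorithms 17(4), 2021.
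\bibitem{Trefethen2013} L.~N.~Trefethen, Approximation Theory and Approximation Practice, SIAM, 2013.
\bibitem{Xu2003} H.~Xu, An SVD-like matrix decomposition and its applications, Linear Algebra Appl.\ 368, 1--24, 2003.
\end{thebibliography}

\end{document}
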